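# A Square-Root Law for Line Search in Parallel Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel coordinate descent computes $P$ coordinate updates independently and applies them together. On strongly correlated features, its standard guarantees give no speedup. Bian, Li, Liu and Yang proposed to recover the speedup with a line search, which scales the $P$ updates by one common step size. We determine the worst-case speedup that this one number can provide: it is $\sqrt P$, up to logarithmic factors.

We prove that (i) a fixed cycle of step sizes, depending only on $P$, attains this speedup on every nonsingular least-squares problem, and near every nondegenerate solution of an $L_1$-regularized problem such as logistic regression; (ii) no adaptive step-size rule does better in the worst case, even if it knows the solution and may increase the objective gap by a polynomial factor; and (iii) a smaller polynomial speedup holds globally for the Lasso and for every coordinate-smooth convex function. Armijo backtracking, in contrast, can give no speedup at all.

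## 1 Introduction

Coordinate descent is a standard solver for $L_1$-regularized learning [1, 2], and the natural way to parallelize it is to update a random bundle of $P$ features at once. Suppose that there are $n$ normalized features and that their Gram matrix has spectral radius $\rho$. The analyses of Shotgun [3] and of damped parallel updates [4] give a speedup of order at most $\min\{P,n/\rho\}$. Since $\rho$ can be of order $n$, the guaranteed speedup is only a constant. Clustering the features can help when the data have suitable structure [5].

The PCDN algorithm of Bian et al. [6] is designed to remove this obstacle without preprocessing. It combines $P$ one-dimensional Newton directions and performs one line search along their sum. Its iteration bound is proportional to $n/(P\xi)$, where $\xi$ bounds the accepted steps from below. The discussion in [6] treats $\xi$ as a constant, which suggests speedup $P$, while the proof takes $\xi$ proportional to $1/\sqrt P$. With $P$ identical features, however, a descent step has size $O(1/P)$. The underlying question therefore remains:

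*How much speedup can be guaranteed on arbitrarily correlated data by choosing one step size per random bundle?*

We show that the answer is $\widetilde\Theta(\sqrt P)$. The scale $1/\sqrt P$ cannot be guaranteed for each step, but it is the best achievable average.

**Earlier work.** Without sampling, Chebyshev step sizes accelerate gradient descent on quadratics [7]. Their stable orderings are studied in [8, 9]. Nested schedules, in which short steps repair the effect of long ones, are used in [10] for problems with a few separated scales. The silver schedule accelerates deterministic gradient descent on convex functions [11, 12]. We use all of these ideas. The additional difficulty here is that every random bundle excites the high-curvature directions again, and this noise feeds back into later noise.

Momentum is a different way to exploit large bundles [13]. On quadratics it gives linear speedup over a wide range of batch sizes [14]. Our upper bounds do not improve on momentum methods. They improve the guarantee for the momentum-free iteration of [3, 4, 6] from a constant to $\widetilde\Omega(\sqrt P)$. Our lower bound shows that, under coordinate sampling, adaptive step sizes cannot replace momentum even on quadratics.

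**Contributions.** Theorem 1 gives the optimal step-size cycle. Theorem 2 gives the matching lower bound, which covers exact, backtracking and nonmonotone line searches. Theorem 3 gives global polynomial speedups beyond quadratics.

## 2 $L_1$-Regularized Loss Minimization

| Symbol | Meaning |
|---|---|
| $n,\ P,\ p=P/n$ | number of features, bundle size, sampling rate |
| $\mathcal B^t,\ \Pi_t$ | bundle at iteration $t$, projection onto its coordinates |
| $X,\ H=X^\top X$ | design matrix, Gram matrix |
| $\mu,\ \rho$ | smallest and largest eigenvalues of $H$ |
| gap | $F(w)-F^*$, where $F^*=\min F$ |

### 2.1 Coordinate Newton directions and step rules

Let $F(w)=f(w)+\|w\|_1$ with $f$ convex. The coordinate Newton direction is
$$d_j(w)=\arg\min_d\Big\{\nabla_jf(w)\,d+\tfrac12\nabla^2_{jj}f(w)\,d^2+|w_j+d|\Big\}.$$
We study the iteration
$$w^{t+1}=w^t+\alpha_t\,\Pi_t\,d(w^t).\tag{1}$$
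The bundles are independent uniform subsets of size $P$. PCDN is implemented with random partitions, but its rate analysis also treats each bundle as a fresh uniform sample.

A *step rule* chooses $\alpha_t\in\mathbb R$. It may use the whole problem, all past iterations, the current bundle and private randomness. It does not see future bundles.

By *least squares* we mean $F(w)=\frac12\|Xw-b\|^2$ with unit columns, so that $d=-\nabla F$ and $\mu\le1\le\rho\le n$. Unit columns lose no generality, because Newton directions are invariant under rescaling features. Serial coordinate descent ($P=1$, $\alpha_t=1$) contracts the expected gap by $1-\mu/n$ per step. This is tight up to a constant in the exponent for every $H$, since the mean error evolves by $I-H/n$. Speedup is measured against this method.

Our least-squares counterexamples also give Lasso counterexamples. Translate the minimizer and the starting point far into the positive orthant, and add $\|w\|_1-\mathbf 1^\top w$. The linear term can be absorbed into $b$, and bounded trajectories are unchanged.

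### 2.2 The Armijo rule

We use the parameters of [6]: initial trial step $1$, backtracking factor $1/2$, and sufficient-decrease constant $0.01$.

**Proposition 1.** *There is a constant $C$ such that, whenever $C\log n\le P\le n$, some least-squares instance has the following property. Serial coordinate descent halves the expected gap in $n$ iterations. With probability at least $1-1/n$, iteration (1) with the Armijo rule does not halve the gap in $n/C$ iterations.*

The reason is that the largest acceptable step keeps a high-curvature direction oscillating, and this oscillation forces the next step to be short.

## 3 The Proposed Step-Size Cycle

Our cycle damps the high-curvature directions before and after every long step. It has one parameter $L\ge\max\{16,p\rho\}$. The choice $L=\max\{16,P\}$ is always valid and needs no information about the data.

**Chebyshev lists.** Build a complete binary tree of height $j$. Label the root $0$, and give a node labelled $c$ the children $\pm\sqrt{c+2}$. Read the leaf labels $c$ from left to right, and record the numbers
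$$\frac4{2\cosh(3/2^j)-c}.$$
For $r=4^k$, concatenate these lists for $j=0,\dots,k$. Two consecutive copies of the result form the list $\mathcal C_r$.

**Scales.** Put $\gamma=1/2000$ and $m_*=\lceil c_*\log\log L\rceil$, where $c_*$ is a large absolute constant. Define
$$m_0=\lceil\log_4L\rceil+m_*,\qquad m_l=m_{l-1}-\lfloor\gamma m_{l-1}\rfloor,$$
and stop at the first $K$ with $m_K\le2m_*$. Let $\theta_l=4^{-m_l}$, $R_l=\theta_l/\theta_{l-1}$ and $r_l=64R_l$.

**Algorithm 1 (scheduled parallel coordinate descent).**

1. Let $\mathcal S_0=(\theta_0)$.
2. For $l=1,\dots,K$, multiply $\mathcal C_{r_l}$ by $\theta_l/(2r_l)$ to obtain steps $\beta_1,\dots,\beta_N$. Set
$$\mathcal S_l=(\mathcal S_{l-1},\beta_1,\mathcal S_{l-1},\beta_2,\dots,\beta_N,\mathcal S_{l-1}).$$
3. Run (1), cycling through the step sizes in $\mathcal S_K$.

All steps lie in $(0,1]$. Each iteration changes only the coordinates in its bundle and evaluates no function values.

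## 4 Convergence and Optimality

We state the results here and prove them in the appendix. We begin with the properties of the Chebyshev lists. Let $\omega(s)=1$ for $0\le s\le1$ and $\omega(s)=4s$ for $s>1$.

**Lemma 1.** *Let $r=4^k$ with $k\ge1$. The list $\mathcal C_r$ has $N=2^{k+2}-2$ positive entries $a_i$, whose sum is at most $2r$. Moreover:*

*(a) $\left|\prod_i(1-a_is)\right|\le(1+rs/6)^{-2}$ for $0\le s\le1$.*

*(b) $\left|\prod_{i\in I}(1-a_is)\right|\le r^6\omega(s)^{|I|}$ for every interval $I$ of indices and every $s\ge0$.*

Call a minimizer $w^*$ of $f+\|\cdot\|_1$, with support $A$, *nondegenerate* if:

- $f$ is $C^2$ near $w^*$, with positive Hessian diagonal;
- $\nabla^2_{AA}f(w^*)$ is positive definite;
- $|\nabla_jf(w^*)|<1$ for $j\notin A$.

In this case, $\mu$ and $\rho$ refer to $\nabla^2_{AA}f(w^*)$ rescaled to unit diagonal. Both are $1$ if $A$ is empty.

**Theorem 1 (Square-root speedup).** *There is an absolute constant $C$ such that $\mathcal S_K$ has length at most $\sqrt L(\log L)^C$ and $\theta:=\theta_K\ge(\log L)^{-C}$. Let one cycle take $w$ to $w'$.*

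*(a) For least squares and every $w$,*
$$\mathbb E F(w')-F^*\le(1-\theta p\mu/48)\,(F(w)-F^*).$$
*During the cycle, the expected gap is at most $L^C(F(w)-F^*)$.*

*(b) For an $L_1$-regularized problem with a nondegenerate minimizer, the displayed inequality holds with $96$ in place of $48$ whenever $F(w)-F^*$ is sufficiently small.*

With $L=\max\{16,P\}$, relative accuracy $\epsilon$ therefore takes
$$\frac{n}{\sqrt P\,\mu}\,(\log L)^{O(1)}\log\frac1\epsilon$$
iterations, whatever the correlations are. If $\rho$ is known, the speedup is $\min\{P,\sqrt{nP/\rho}\}$ up to logarithms.

For logistic regression, a simple safeguard makes part (b) eventually apply from any start. Discard a cycle if it increases $F$, and follow every cycle with one Armijo step. On the compact initial level set, that step decreases $F$ by at least a constant times $\|\Pi_td(w^t)\|^2$ [2]. Hence the values $\mathbb E\|d(w^t)\|^2$ at these steps are summable. Since $d$ is continuous and vanishes only at minimizers, the gap tends to zero almost surely.

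**Theorem 2 (No step rule does better).** *There are absolute constants $c>0$ and $P_*$ with the following property. Let $B\ge1$ and $\lambda=\lceil\log_2(nB)\rceil$, and suppose that $P\ge\max\{P_*,\lambda^{20}\}$ and $n\ge P^4$. There is a least-squares problem with $\mu\ge1/2$ and a random minimizer such that every step rule started at $w^0=0$ satisfies the following with probability at least $1/2$. During the first*
$$T=\Big\lfloor\frac{c\,n}{\sqrt P\,\lambda^3}\Big\rfloor$$
*iterations, the gap does not fall below $10^{-4}$ times its initial value, unless it has first exceeded $B$ times that value.*

Serial coordinate descent reaches this accuracy in $O(n)$ iterations. Descent methods correspond to $B=1$. By Theorem 1(a) and Markov's inequality, Algorithm 1 stays within $B=n^{O(1)}$ with high probability. Thus the two theorems match within the same class of rules.

The last result applies globally to nonquadratic objectives. It uses the silver schedule [11]: $h^{(0)}$ is empty, and
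$$h^{(k+1)}=\big(h^{(k)},\ 1+(1+\sqrt2)^{k-1},\ h^{(k)}\big).$$

**Theorem 3 (Global polynomial speedup).** *There are absolute constants $c_0>0$ and $L_0$ with the following property. Let $L\ge\max\{L_0,16p\rho\}$, $k=\lfloor c_0\log L\rfloor$ and $a=(1+\sqrt2)^k$. Let the $2^k-1$ steps $h^{(k)}/L$ take an arbitrary $w$ to $w'$.*

*(a) Let $F$ be convex, $1$-smooth along each coordinate and $\rho$-smooth in the Euclidean norm, and use $d=-\nabla F$. Then*
$$\mathbb EF(w')\le F(w)-\frac{pa}{2L}\,\mathbb E\|\nabla F(w')\|^2.$$

*(b) Let $F(w)=\frac12\|Xw-b\|^2+\psi(w)$, with unit columns and $\psi$ finite, convex and separable, and use coordinate Newton directions. Put $\Gamma(w)=F(w)-\min_u\{F(u)+\frac12\|u-w\|^2\}$. Then*
$$\mathbb EF(w')\le F(w)-\frac{pa}{4L}\,\Gamma(w).$$

A serial step guarantees decreases of $\|\nabla F(w)\|^2/(2n)$ and $\Gamma(w)/n$, respectively. With $L=\max\{L_0,16P\}$, the coefficients per iteration improve by $\Omega(a/2^k)=P^{\Omega(1)}$. In particular, under $\mu$-strong convexity with $\mu\le1$, both cases take $O(nP^{-c}\mu^{-1}\log(1/\epsilon))$ iterations for an absolute $c>0$.

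## 5 Concluding Remarks

One step size per bundle is enough to pass the spectral-radius limit, and its worst-case speedup is $\widetilde\Theta(\sqrt P)$. Achieving it requires some steps that are much shorter than a line search would accept.

The results have limits. The constants in Theorem 1 are very large, and we report no experiments. For $L_1$-regularized logistic regression, the speedup is proved only near a nondegenerate solution. The exponent in Theorem 3 is not optimized. The upper bounds assume independent bundles, and the lower bound assumes $n\ge P^4$ and a bound on how far the gap may grow.

# Appendix

## A Full Proofs

For a design with unit columns and any vector $g$, the covariance of a uniform bundle gives
$$\mathbb E\|X(\Pi-pI)g\|^2=p\,\frac{n-P}{n-1}\Big(\|g\|^2-\frac{\|Xg\|^2}n\Big)\le p\|g\|^2.\tag{2}$$

### A.1 Proof of Proposition 1

Choose an integer $q$ with $P/4<1.5\cdot2^q\le P/2$, and let $m=\lceil1.5\cdot2^q/p\rceil$. Let the first $m$ columns be the same unit vector. Let the others be orthonormal and orthogonal to it. With $x=w-w^*$ and $\sigma=x_1+\dots+x_m$, the gap is $\frac12\sigma^2+\frac12\sum_{j>m}x_j^2$. Start from $\sigma=1$ and $x_j=1$ for $j>m$. A serial step zeroes each term with probability at least $1/n$, which proves the first claim.

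Fix a small constant $c$. By Chernoff bounds, the following holds with probability at least $1-1/n$ during the first $cn$ iterations. Every bundle contains $k\in[1.4\cdot2^q,1.6\cdot2^q]$ of the identical columns, and no coordinate is drawn more than $2cP$ times.

We show inductively that $|\sigma|\ge0.04$ and $0.9\le x_j\le1$ for $j>m$. These bounds give $G:=\sum_{j\in\mathcal B^t,\,j>m}x_j^2\in[P/4,P]$. The Armijo test accepts $\alpha$ exactly when
$$\alpha\le1.98\,\frac{k\sigma^2+G}{k^2\sigma^2+G}.$$
The right side lies between $1.98/k$ and $C'/P$ for an absolute $C'$. Taking $c=1/(20C')$ preserves the bounds on $x_j$.

The accepted step is at least $2^{-q}$, so $|\sigma|$ is multiplied by $|1-\alpha k|\ge0.4$. If $|\sigma|\le0.1$, the right side is at least $1.98/(1+0.04k)\ge2^{1-q}$, and then $|1-\alpha k|\ge1.8$. This completes the induction, and more than half of the gap remains. ∎

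### A.2 Proof of Lemma 1

Let $\tau(z)=z^2-2$, and let $\tau^i$ be its $i$-th iterate, so that $\tau^i(2\cosh u)=2\cosh(2^iu)$. For the tree of height $j$, put $z_0=2\cosh(3/2^j)$, $y_i=\tau^i(z_0)$ and $z=z_0-4s$. The leaves below a node of height $i$ and label $c$ are the roots of $\tau^i-c$. Their factors $1-as$ therefore multiply to
$$\frac{\tau^i(z)-c}{y_i-c}.\tag{3}$$
The whole tree gives $q_j(s)=\tau^j(z)/(2\cosh3)$. Its entries sum to $-q_j'(0)\le\frac23 4^j$. Summing over both copies of all the trees gives at most $2r$.

**(a)** Let $s_j=(z_0-2)/4\le5\cdot4^{-j}$. On $[0,s_j]$, the function $q_j$ is convex and decreases from $1$ to a positive value below $1/10$. For $s_j\le s\le1$ we have $|z|\le2$, and so $|q_j|\le1/10$. Thus
$$|q_j(s)|\le\max\{1/10,\ 1-0.18\cdot4^js\}\qquad(0\le s\le1).$$
If $rs<5$, the factor $q_k$ is at most $(1+rs/6)^{-1}$ in absolute value. If $5\cdot4^{m-1}\le rs<5\cdot4^m$ with $m\ge1$, the last $m$ factors give at most $10^{-m}\le(1+rs/6)^{-1}$. The second copy squares this bound.

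**(b)** The numerator of (3) has absolute value at most $23\,\omega(s)^{2^i}$. Consider a leaf-to-root path with labels $c_0,\dots,c_j=0$. The siblings of its nodes have denominators $y_i+c_i\in(0,23]$. Since $(y_i+c_i)(y_i-c_i)=y_{i+1}-c_{i+1}$,
$$\prod_{i<j}(y_i+c_i)=\frac{y_j}{y_0-c_0}\ge\frac12.$$
Hence any subset of these siblings contributes at most $2\cdot23^k$, times one factor $\omega(s)$ per leaf. A whole tree contributes at most one factor $\omega(s)$ per leaf.

Every interval of indices is a disjoint union of whole trees and siblings along at most two paths. The claim follows from $4\cdot23^{2k}\le r^6$. ∎

### A.3 Proof of Theorem 1(a)

Put $y=X(w-w^*)$ and $M=pXX^\top$, so that the gap is $\frac12\|y\|^2$. On the range of $X$, the spectrum of $M$ lies in $[p\mu,L]$. By (2), a step of size $\alpha$ has the form
$$y\leftarrow(I-\alpha M)y+\xi,\qquad\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2\le\alpha^2y^\top My,\tag{4}$$
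conditionally on the past. All suprema below are over $0<s\le L$.

**Step 1: parameters.** Each level multiplies $m_l$ by at most $1-\gamma/2$. Hence $K=O(\log\log L)$, with a constant independent of $c_*$. Set $C_l=16\cdot11^l$. For large $c_*$,
$$288\le R_l\le\theta_{l-1}^{-\gamma},\qquad C_K\theta_K^{1/4}\le10^{-7}.\tag{5}$$
Level $l$ has $N+1\le32\sqrt{R_l}$ copies of $\mathcal S_{l-1}$. The cycle therefore has length at most $2\cdot32^K\sqrt{\theta_K/\theta_0}\le\sqrt L(\log L)^{O(1)}$. Also $\theta_K\ge4^{-2m_*}$.

**Step 2: the mean dynamics.** Let $Q_l(s)=\prod_{\alpha\in\mathcal S_l}(1-\alpha s)$. We claim that
$$|Q_l(s)|\le(1+\theta_ls/12)^{-2}.\tag{6}$$
This holds for $l=0$ because $\theta_0s\le1$. For the induction, write $R=R_l$, $r=r_l$ and $\tilde s=\theta_ls/(2r)$. If $\tilde s\le1$, apply Lemma 1(a). If $\tilde s>1$, then $\theta_{l-1}s=128\tilde s$, and so $|Q_{l-1}(s)|\le1/(100\tilde s^2)$. Lemma 1(b) gives $|Q_l(s)|\le r^6(25\tilde s)^{-N}\le(r\tilde s)^{-2}$, which implies (6).

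Call the copies of $\mathcal S_{l-1}$ in $\mathcal S_l$ its *children*, and call the $\beta_i$ its *own steps*. The own steps sum to at most $\theta_l$. A *pair* is an own step together with an adjacent child. Put
$$b_l(s)=1+\theta_ls,\qquad J_l=(1/\theta_l,\ R_l^3/\theta_{l-1}).$$
There are three ranges of $s$:

- Below $J_l$, every factor has absolute value at most $1$, and $b_l\le2$.
- In $J_l$, consecutive pairs have product at most $r^6\le R^{12}$ in absolute value. This uses Lemma 1(b) and $|Q_{l-1}|\le1/\omega(\tilde s)$.
- Above $J_l$, (6) gives $b_l|Q_{l-1}|\le288/R^2\le1/R$. In particular, every pair contributes at most $1/R$.

For all $s$, we also have $b_l\le Rb_{l-1}$ and $|Q_{l-1}|\le12/b_{l-1}$.

Let $\Lambda_l(s)$ be the product of $R_i^{14}$ over those $1\le i\le l$ for which $s\in J_i$. Each such $R_i$ is at most $s^{2\gamma}$. If $i$ and $j$ are the first and last such levels, the product of these $R$'s is at most $\theta_j/\theta_{i-1}\le R_j^4R_i\le s^{10\gamma}$. Hence
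$$1\le\Lambda_l(s)\le(1+s)^{1/8}.\tag{7}$$

**Step 3: the noise.** Define
$$u_l=b_l/\Lambda_l,\qquad v_l=\theta_l\sqrt s\,\Lambda_l/b_l.$$
Running $\mathcal S_l$ from $y$ gives $Q_l(M)y+\xi$ with $\mathbb E\xi=0$. We prove that
$$\mathbb E\|u_l(M)\xi\|^2\le C_l\|v_l(M)y\|^2.\tag{8}$$
For $l=0$, this follows from (4) and $b_0\le2$.

For the induction, number the children and own steps in order as pieces $1,\dots,2N+1$. Piece $j$ receives an input $y_j$, applies its polynomial, and adds conditionally centered noise $\xi_j$. It satisfies
$$\mathbb E\|U_j(M)\xi_j\|^2\le n_j:=\mathbb E\|V_j(M)y_j\|^2.$$
Here $(U_j,V_j)=(u_{l-1},\sqrt{C_{l-1}}\,v_{l-1})$ for a child, and $(U_j,V_j)=(1,\beta\sqrt s)$ for an own step $\beta$.

Let $\pi_{ij}$ be the product of the polynomials strictly between pieces $i$ and $j$, and put
$$I_j=\sup\frac{V_j|\pi_{0j}|}{v_l},\qquad O_j=\sup\frac{u_l|\pi_{j,2N+2}|}{U_j},\qquad K_{ij}=\sup\frac{V_j|\pi_{ij}|}{U_i}.$$
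Write $Y=\|v_l(M)y\|^2$. Orthogonality of martingale differences gives
$$n_j\le I_j^2Y+\sum_{i<j}K_{ij}^2n_i,\qquad\mathbb E\|u_l(M)\xi\|^2\le\sum_jO_j^2n_j.\tag{9}$$

For a child, both $O_j$ and $RI_j/\sqrt{C_{l-1}}$ are suprema of
$$\frac{b_l}{b_{l-1}}\,\frac{\Lambda_{l-1}}{\Lambda_l}\,|\pi|,$$
where $\pi$ is a product of consecutive pairs. The three ranges bound this by $2$ if there is at least one pair, and by $R$ otherwise. For an own step $\beta$, both $O_j$ and $\theta_lI_j/\beta$ are suprema of $b_l|Q_{l-1}\pi|/\Lambda_l$, which is at most $2$. This gives the following upper bounds.

| Piece | $I_j$ | $O_j$ |
|---|---|---|
| first child | $\sqrt{C_{l-1}}$ | $2$ |
| middle child | $2\sqrt{C_{l-1}}/R$ | $2$ |
| last child | $2\sqrt{C_{l-1}}/R$ | $R$ |
| own step $\beta$ | $2\beta/\theta_l$ | $2$ |

Consequently, $\sum_jI_j^2\le3C_{l-1}$ and $\sum_jO_j^2I_j^2\le9C_{l-1}+16$.

Next, $|\pi_{ij}|$ is at most $R^{13}b_{l-1}$ between two children, at most $R^{12}$ between a child and an own step, and at most $12R^{12}/b_{l-1}$ between two own steps. In every case,
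$$K_{ij}\le12\sqrt{C_{l-1}}\,R^{13}\sup\frac{\theta_{l-1}\sqrt s\,\Lambda_{l-1}^2}{b_{l-1}}\le12\sqrt{C_{l-1}}\,R^{13}\theta_{l-1}^{1/4}.$$
The last inequality uses (7) and $\theta_{l-1}(1+s)\le b_{l-1}$. There are at most $4096R$ index pairs, so (5) gives $\sum_{i<j}K_{ij}^2\le1/(6R^2)$.

The first inequality in (9) now yields $\sum_jn_j\le6C_{l-1}Y$. The second yields
$$\mathbb E\|u_l(M)\xi\|^2\le(10C_{l-1}+16)Y\le C_lY,$$
which proves (8).

**Step 4: contraction.** By (7), $u_K^{-2}\le\theta^{-1/4}$ and $v_K^2\le\theta^{3/4}\cdot\theta s/b_K$. By (6), $1-Q_K^2\ge\theta s/(12b_K)$. Therefore (8) and (5) give
$$\mathbb E\|y'\|^2\le\|y\|^2-\tfrac1{24}\,y^\top\theta M(I+\theta M)^{-1}y\le(1-\theta p\mu/48)\|y\|^2.$$

Finally, apply $\sum_jn_j\le6C_{l-1}Y$ recursively. Every step $\alpha$ in the cycle, with input $\tilde y$, satisfies $\alpha^2\mathbb E\,\tilde y^\top M\tilde y\le6^{K+1}C_K\|y\|^2$. By (4), its expected squared displacement is at most $L+1$ times this quantity. The triangle inequality gives the bound inside the cycle. ∎

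### A.4 Proof of Theorem 1(b)

Let $x=w-w^*$, and let $I$ be the complement of $A$. Rescale the coordinates in $A$ so that $H=\nabla^2_{AA}f(w^*)$ has unit diagonal. Near $w^*$, nondegeneracy gives
$$d_I=-x_I,\qquad d_A=-Hx_A+O(\|x_I\|)+o(\|x\|).$$
Define
$$E(x)=\tfrac12x_A^\top Hx_A+\sum_{j\in I}\big(|x_j|+\nabla_jf(w^*)x_j\big).$$
This is comparable to $\|x_A\|^2+\|x_I\|$. Taylor's theorem therefore gives $F(w)-F^*=(1+o(1))E(x)$.

A cycle has a fixed finite length. Uniformly over its bundles, $x'_A$ thus equals the outcome of the least-squares iteration for $H$, up to $O(\|x_I\|)+o(\|x\|)$. This error changes the quadratic part of $E$ by $o(E(x))$. Inequality (2) also holds for vectors supported on $A$. So the argument of A.3 contracts the quadratic part by $1-\theta p\mu/48$ in expectation.

Each inactive coordinate keeps its sign. Its expected magnitude is multiplied by
$$\prod_t(1-p\alpha_t)=Q_K(p)\le1-\theta p/48.$$
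Hence $\mathbb EE(x')\le(1-\theta p\mu/48+o(1))E(x)$. By convexity and the local growth of $F$, sufficiently small sublevel sets lie in any prescribed neighborhood of $w^*$. The claim follows. ∎

### A.5 Proof of Theorem 2

We couple about $\sqrt P$ noisy scalar systems through their common step size. Long steps make them collectively unstable, and one number per iteration can cancel only a limited amount of instability. The counting is analogous to data-rate arguments in control [15].

**The instance.** Let $N=\lfloor\sqrt P\rfloor$ and $P_0=P/(2\lambda)$. For $i\le N$, take disjoint groups $G_i$ of coordinates, with sizes and correlations
$$n_i=\Big\lceil\frac n{i\lambda}\Big\rceil,\qquad c_i=\frac n{2i^2\lambda n_i}\le\frac12.$$
Their total size $n'$ is at most $n$. Let $H$ be block diagonal, with block $(1-c_i)I+c_i\mathbf 1\mathbf 1^\top$ on $G_i$ and the identity elsewhere. Then $H$ has unit diagonal and $H\succeq I/2$. Take $X=H^{1/2}$. The initial error $x^0=-w^*$ consists of independent uniform signs on the groups and zeros elsewhere.

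We modify the rule so that it takes only zero steps from the moment it would exceed the allowed gap. It suffices to prove the lower bound for this modified rule. Then $\|x^t\|^2\le2Bn^2$ at all times. In particular, $\|x^t\|_1\le Z:=(nB)^3$.

Put
$$\sigma_{t,i}=\sum_{j\in G_i}x_j^t,\qquad\zeta_{t,i}=\sum_{j\in G_i\cap\mathcal B^t}x_j^t,\qquad s_{t,i}=c_i|G_i\cap\mathcal B^t|.$$
The iteration gives exactly
$$\sigma_{t+1,i}=(1-\alpha_ts_{t,i})\sigma_{t,i}-\alpha_t(1-c_i)\zeta_{t,i}.\tag{10}$$
The mean of $s_{t,i}$ is $P_0/i^2$. Call a bundle *typical* if, for every $i$, the relative deviation from this mean is at most $C\lambda\sqrt{i/P}$. For a suitable absolute $C$, Chernoff bounds show that this has probability at least $1-n^{-4}$.

Call a state *spread* if, in each group, every interval of length $1/2$ contains at most $3/4$ of the coordinate values. Write $\bar\alpha=\min\{|\alpha|,1\}$.

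**Step 1: long steps create instability.** For a typical bundle and $|\alpha|\le Z$, we claim that
$$U_t(\alpha):=\sum_{i\le N}\log\max\{|1-\alpha s_{t,i}|,Z^{-5}\}\ge\frac{P_0}{4N}\,\bar\alpha-O(\lambda).\tag{11}$$
Put $u=\sqrt{|\alpha|P_0}$ and $\bar u=\min\{u,N\}$. Then $\bar u^2\ge P_0\bar\alpha$.

For $\alpha\le0$, the bound $s_{t,i}\ge P_0/(2N^2)$ gives $U_t(\alpha)\ge\bar u^2/(4N)$.

For $\alpha>0$, write $s_{t,i}=P_0/z_i^2$ and $\chi(z)=\log\max\{|1-u^2/z^2|,Z^{-5}\}$. Thus $U_t(\alpha)=\sum_i\chi(z_i)$. With $v=u/N$,
$$\int_0^N\log|1-u^2/z^2|\,dz=N\big[(1+v)\log(1+v)+(1-v)\log|1-v|\big]\ge\frac{\bar u^2}N.$$
Indeed, the bracket is increasing in $v$, and it is at least $v^2$ for $v\le1$. The part of the integral over $[0,1/2]$ is at most $O(\lambda)$. Hence $\int_{1/2}^N\chi\ge\bar u^2/N-O(\lambda)$.

Typicality gives $|z_i-i|=O(\lambda i^{3/2}/\sqrt P)$, which is at most $i/10$. So the counting function of the $z_i$ differs at $z$ from the length of $[1/2,N]\cap[0,z]$ by
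$$O\big(1+\lambda\min\{z,N\}^{3/2}/\sqrt P\big).$$
The total variation of $\chi$ on $[1/2,\infty)$ is $O(\lambda)$, and $|\chi'(z)|\le3u^2/z^3$ for $z\ge2u$. Integration by parts, split at $2u$, gives
$$U_t(\alpha)\ge\bar u^2/N-O\big(\lambda+\lambda^2\bar u^{3/2}/\sqrt P\big).$$
If $\bar u$ exceeds a large constant times $\lambda^4$, the last error term is at most $\bar u^2/(2N)$. Otherwise it is $O(\lambda^8/\sqrt P)=O(1)$. This proves (11).

**Step 2: a window contains little total step length.** Consider $N$ consecutive iterations starting from a spread state. Conditionally on the past, we claim that
$$\mathbb E\sum_t\bar\alpha_t=O(\lambda^3).\tag{12}$$

With probability $1-O(1/P)$, all of the following hold:

- The bundles in the window are disjoint. This fails with probability at most $N^2P^2/n\le1/P$.
- They are all typical.
- Each contains two coordinates of $G_1$ whose values at the start of the window differ by more than $1/4$.

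Call such a window *regular*. In a regular window, each bundle's gradient has norm at least $1/16$, so $|\alpha_t|\le Z$. Also, $\zeta_{t,i}$ is a sum of coordinate values from the start of the window. We use that sum as the definition of $\zeta_{t,i}$ for the rest of this step.

Condition on typical counts $|G_i\cap\mathcal B^t|$. The sets $G_i\cap\mathcal B^t$ are then independent and uniform. Each $\zeta_{t,i}$ falls in a given interval of length $1/2$ with probability at most $5/6$. To see this, reveal all but one of its sampled coordinates; at least $9/10$ of the group remains available for the last one.

A *guess* is a sequence $(\hat\alpha_t)$ of multiples of $Z^{-10}$ in $[-Z,Z]$. There are $\exp(O(N\lambda))$ guesses. Fix one, and put $m_{t,i}=|1-\hat\alpha_ts_{t,i}|\le Z^2$.

For each group, multiply the $m_{t,i}$ in time order. Restart with an empty product whenever the running product falls below $1$ or reaches $Z^5$. A run that ends by reaching $Z^5$ is an *episode*. Let $E$ be the total number of episodes in all groups.

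A factor below $Z^{-5}$ can occur only at the end of an unsuccessful run. Raising it to $Z^{-5}$ still leaves that run's product at most $1$. An episode has product at most $Z^7$, and each group has at most one unfinished run. Hence
$$\sum_tU_t(\hat\alpha_t)\le(7E+5N)\log Z.\tag{13}$$

In each episode, call the first step with $|\hat\alpha_t|\ge1/Z$ *pivotal*. It exists because the smaller steps together contribute a factor of at most $2$. Starting from the true $\sigma_{t,i}$ just before the pivotal step, run (10) to the end of the episode using the guessed steps. Denote the result by $\hat\sigma$.

Suppose that the window is regular and that $|\alpha_t-\hat\alpha_t|\le Z^{-10}$ throughout. Each guessed step introduces an error of at most $Z^{-8}$. Since running products in an episode lie in $[1,Z^7]$, this error is amplified by at most $Z^7$. Therefore $|\hat\sigma|\le2Z$.

On the other hand, $\hat\sigma$ is affine in the pivotal $\zeta_{t,i}$, with slope of absolute value at least
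$$\frac1Z\cdot\frac12\cdot\frac{Z^5}{2Z^2}=\frac{Z^2}4.$$
Thus $|\hat\sigma|\le2Z$ confines that $\zeta_{t,i}$ to an interval of length at most $16/Z$.

The episodes depend only on the guess and the counts. Condition on all nonpivotal sets $G_i\cap\mathcal B^t$ and on the rule's private randomness, and reveal the pivotal sets in time order. Each of these intervals is determined before its pivotal set is revealed, because the rule does not see future bundles. So all $E$ conditions $|\hat\sigma|\le2Z$ hold with probability at most $(5/6)^E$.

Take a union bound over guesses. Except with probability $1/n$, the rounded steps of a regular window have $E=O(N\lambda)$ episodes. Equations (11) and (13) then give
$$\sum_t\bar\alpha_t=O(N^2\lambda^2/P_0)=O(\lambda^3).$$
The exceptional windows contribute $O(N/P)$ to the expectation. This proves (12).

**Step 3: small total step length preserves spread.** Fix $T$ typical bundles. We claim that, with probability $1-o(1)$ over $x^0$, the following holds simultaneously for all step sequences that respect the gap bound and all $t\le T$:
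$$\sum_{u<t}\bar\alpha_u\le\frac n{100P}\quad\Longrightarrow\quad x^t\text{ is spread}.\tag{14}$$

Call $j\in G_i$ *light* if the sum of $\bar\alpha_u$ over the steps that update it is at most $1/4$. Every bundle contains at most $2pn_i$ elements of $G_i$. So the hypothesis of (14) leaves at most $0.08n_i$ coordinates that are not light.

An update has the form $x_j\leftarrow(1-a_u)x_j-e_u$, where $a_u=\alpha_u(1-c_i)$ and $e_u=\alpha_uc_i\sigma_{u,i}$. Make a table of these pairs, rounded to multiples of $Z^{-3}$. Enter $(0,0)$ if $|\alpha_u|>1/4$ or $u\ge t$. There are $\exp(O(T\lambda))$ possible tables. For each light coordinate, the table determines $x_j^t$ to within $1/10$, as an affine function of $x_j^0$ with slope at least $0.7$.

Fix a table and an interval of length $1$. For each coordinate with slope at least $0.7$, at most one of the two initial signs is mapped into the interval. By Hoeffding's inequality, more than $0.6n_i$ of these coordinates land there with probability at most $\exp(-n_i/50)$.

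We have $n_i\ge n/(\sqrt P\lambda)\ge T\lambda^2/c$. We can therefore take a union bound over groups, tables, and the $O(Z)$ relevant intervals with endpoints in $\frac14\mathbb Z$. Every interval of length $1/2$ then contains at most $0.68n_i$ of the true values. This proves (14).

**Step 4: conclusion.** Divide the first $T$ iterations into windows of length $N$. Sum $\bar\alpha_t$ over the windows that precede the first one whose initial state is not spread. By (12), this sum has expectation $O((T/N+1)\lambda^3)$, which is at most $n/(1000P)$ for small $c$ and large $P_*$.

With probability at least $0.9-o(1)$, the sum is at most $n/(100P)$ and (14) holds. Induction over the windows then shows that every iterate up to time $T$ is spread.

In a spread state, at least $n'/4$ coordinates have magnitude at least $1/4$. Its gap is therefore at least $\|x\|^2/4\ge n'/256$. The initial gap has mean $n'/2$, so it is at most $5n'$ with probability at least $0.9$. The ratio of the gaps is then at least $1/1280>10^{-4}$. ∎

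### A.6 Proof of Theorem 3

Write $T=2^k-1$ and $\bar\rho=L/p$. The silver steps satisfy $h_t\ge1$ and $\sum_th_t=a-1$. In this section, norms and inner products of random vectors are taken in $L^2$, and $w^0=w$, $w^T=w'$.

**The silver identity.** We recall the certificate of [11, 12] in the form that we need. For any numbers $f_t$ and vectors $g_t$, let $z_t=-\sum_{u<t}h_ug_u$, and define
$$\Delta_{ij}=f_i-f_j-\langle g_j,z_i-z_j\rangle-\tfrac12\|g_i-g_j\|^2,$$
$$\Xi=\sum_{t<T}\Big[h_t(f_t-f_T)+\tfrac12h_t(1-h_t)\|g_t\|^2\Big]-\tfrac12a(a-1)\|g_T\|^2.$$
Then $\Xi$ is a nonnegative combination of the $\Delta_{ij}$ with total weight $a^{O(1)}$.

To verify this, start with $\Xi=0$ for the empty schedule. Suppose that two copies with parameter $a$ and values $\Xi_1,\Xi_2$ are joined by the step $h_m=1+\nu$, where $\nu=(\sqrt2-1)a$. Let $T$ now denote the final index, and put $\delta=f_m-f_T-\frac12\|g_m\|^2+\frac12\|g_T\|^2$. Expanding gives
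$$S:=\sum_{m<t<T}h_t(\Delta_{mt}+\Delta_{Tt})+\Delta_{mT}+\nu\Delta_{Tm}=(a-\nu)\delta-2\Xi_2+\nu^2\|g_m\|^2-a^2\|g_T\|^2,$$
$$\Xi=\Xi_1+\Xi_2+(a+\nu)\delta+\tfrac12(a^2-\nu^2)\|g_m\|^2-\tfrac12\big((2a+\nu)^2-a^2\big)\|g_T\|^2.$$
Hence $\Xi=\Xi_1+(3+2\sqrt2)\Xi_2+(1+\sqrt2)S$, and the claim follows by induction.

**(a)** Convexity and coordinate smoothness imply
$$F(u+v)\le F(u)+\nabla F(u)^\top v+\tfrac12\|v\|_1^2$$
for deterministic $u$ and $v$. Reveal a bundle one element at a time. If $P<n$, the $i$-th Doob increment of $\Pi g$ is $(n-P)/(n-i)$ times the conditionally centered $i$-th summand. Its squared $\ell_1$ norm has mean at most $4\|g\|^2/n$. Therefore
$$\mathbb EF\big(u\pm\alpha(\Pi-pI)g\big)\le F(u)+2\alpha^2p\|g\|^2.\tag{15}$$
This is trivial for $P=n$.

Put $\phi=F/\bar\rho$, $f_t=\mathbb E\phi(w^t)$, $g_t=\nabla\phi(w^t)$ and $V=\sum_{t<T}h_t^2\|g_t\|^2$. For $i<j$, the point $u=w^j+z_i-z_j$ is $w^i$ plus the accumulated centered noise. Iterating (15) gives $\mathbb E\phi(u)\le f_i+2V/L$. Since $\phi$ is convex and $\frac14$-smooth,
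$$\mathbb E\phi(u)\ge f_j+\langle g_j,z_i-z_j\rangle+2\|\nabla\phi(u)-g_j\|^2,\qquad\mathbb E\phi(u)\ge f_i+2\|\nabla\phi(u)-g_i\|^2.$$
Together these give
$$\Delta_{ij}\ge\tfrac12\|g_i-g_j\|^2-4V/L.$$
The same bound holds for $i\ge j$, because the noise after time $j$ is orthogonal to $g_j$.

Let $D=\max_{t<T}\|g_t\|^2$. Then $V\le a^2D$ and $\Xi\ge-a^{O(1)}D/L$. Direct expansion gives
$$(a-1)(f_0-f_T)=\Xi+\sum_{t<T}h_t\Delta_{0t}+\tfrac12a(a-1)\|g_T\|^2+\tfrac12\|z_T+g_0\|^2+\tfrac12(a-2)\|g_0\|^2.$$
For $a\ge3$, the terms $\frac12\|g_0-g_t\|^2$ and $\frac12\|g_0\|^2$ supply at least $D/4$. This absorbs all the errors when $c_0$ is small and $L_0$ is large. Thus $f_0-f_T\ge\frac a2\|g_T\|^2$, which is (a).

**(b)** The mean iteration is approximately gradient descent on a smooth dual function. Define, pointwise in $v$ and $y$,
$$\Phi_v(y)=\max_d\Big\{-y^\top Xd-\tfrac12d^\top d-\psi(v+d)+\psi(v)\Big\},$$
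and let $d(v,y)$ be the maximizer. The function $\Phi_v$ is nonnegative, convex and $\rho$-smooth, with gradient $-Xd(v,y)$. The map $v\mapsto d(v,y)$ is $1$-Lipschitz.

Put $y_t=Xw^t-b$, so that the algorithm's direction is $d_t=d(w^t,y_t)$. Let
$$\phi=\Phi_{w^0}/\bar\rho,\qquad f_t=\mathbb E\phi(y_t),\qquad g_t=\nabla\phi(y_t),\qquad D=\max_{t<T}\|d_t\|^2/\bar\rho.$$
Write $\eta$ for any quantity bounded by $a^{O(1)}D/\sqrt L$. We use $\bar\rho\ge\max\{L,16\rho\}$ throughout.

The triangle inequality gives $\|w^t-w^0\|\le a\sqrt{D/L}$, and this also bounds $\|d_t-d(w^0,y_t)\|$. By (2),
$$y_{t+1}=y_t-h_tg_t+e_t,\qquad\|e_t\|\le2a^2\sqrt{D/L},\qquad\|g_t\|\le\sqrt D\qquad(t<T).$$
It follows that $\|y_t-y_0\|$ and $\|g_T\|$ are at most $a^{O(1)}\sqrt D$, and that $|f_t-f_T|\le a^{O(1)}D$. Smoothness and convexity give $\Delta_{ij}\ge-\eta$. Hence $\Xi\ge-\eta$.

Let $G_t=F(w^0)-\mathbb EF(w^t)$. Convexity and separability of $\psi$, together with (2), give
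$$G_{t+1}-G_t\ge\alpha_tp\,\mathbb E\Phi_{w^t}(y_t)+\tfrac12\alpha_tp(1-\alpha_t)\|d_t\|^2-\tfrac12\alpha_t^2p^2\|Xd_t\|^2.$$
Testing the maximum that defines $\Phi_{w^t}(y_t)$ at $d=w^0-w^t+d(w^0,y_t)$ gives
$$\mathbb E\Phi_{w^t}(y_t)/\bar\rho\ge f_t-G_t/\bar\rho-\eta.$$
Moreover, $\alpha_t\le1/2$ and $\alpha_tp=h_t/\bar\rho$. The quantity $\|Xd_t/\bar\rho\|^2$ differs from $\|g_t\|^2$ by at most $\eta$, and it is at most $\|d_t\|^2/(16\bar\rho)$. Consequently,
$$G_{t+1}\ge\Big(1-\frac{h_t}{\bar\rho}\Big)G_t+\Big[h_tf_t+\tfrac12h_t(1-h_t)\|g_t\|^2+\frac{h_t\|d_t\|^2}{8\bar\rho}\Big]-\eta.$$

Unroll this recursion from $G_0=0$. Each bracket receives a weight within $a/L$ of $1$, and has absolute value at most $a^{O(1)}(f_T+D)$. For small $c_0$ and large $L_0$, we obtain
$$G_T\ge\Xi+(a-1)f_T+\frac D8-\eta-\frac{a^{O(1)}f_T}L\ge\frac a4f_T+\frac D{16}.$$

Finally, test $\Phi_{w^0}(y_T)$ at $d=u-w^0$, where $u$ attains the minimum in $\Gamma(w^0)$. This gives
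$$\bar\rho f_T\ge\Gamma(w^0)-\tfrac12\|y_T-y_0\|^2.$$
The term $D/16$ absorbs the resulting error $a^{O(1)}D/\bar\rho$. Hence $G_T\ge a\Gamma(w^0)/(4\bar\rho)$, which is (b). ∎
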